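# Which Distributions Can Be Multiplied with Every Contiguous Circuit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model (HMM) can be multiplied efficiently with every contiguous probabilistic circuit (PC), and hence with every probabilistic context-free grammar. We ask which other distributions have this property. We prove that each of them is a weighted automaton of polynomial size, even if the products may be arbitrary decomposable PCs. If the products must stay contiguous, then HMMs are the only examples. Without that requirement they are not: we construct a distribution on $n$ bits that needs $2^{\Omega(n^{1/4})}$ hidden states, together with a polynomial-time algorithm that multiplies it with any contiguous PC. The two converse theorems allow the second factor to have variables of its own. When both factors have the same binary variables, we obtain an automaton of quasi-polynomial size.

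## 1 INTRODUCTION

Controlling a generative model with a tractable surrogate requires multiplying the surrogate by a constraint. The surrogate is trained once, while the constraint arrives at inference time, so one model has to work with a whole class of constraints. For automata and grammars, the usual choice is an HMM (Zhang et al., 2024; Scribner et al., 2026).

Zhang et al. (2025) gave a general justification for this choice. They call a PC *contiguous* if every scope is an interval of the variable order. They show that an HMM can be restructured on the fly to follow any contiguous PC, which gives a product of polynomial size.

In this work, we ask the converse question: *which distributions can be multiplied with every contiguous PC?* We call them *multipliers*. Worst-case lower bounds for a model class do not answer this question, because they choose the model's parameters. Here the distribution is given, it may have full support, and it may use a different circuit for each constraint. Only the constraint is ours to choose.

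Up to polynomial changes in size, our answer is

$$\text{HMMs}\;=\;\text{multipliers with contiguous products}\;\subsetneq\;\text{multipliers}\;\subseteq\;\text{weighted automata}.$$

Specifically, (1) we show that every multiplier has polynomial Hankel rank, which is an exact characterization for structured circuits with real weights (Section 3); (2) we show that only HMMs keep all products contiguous (Section 4); (3) we give a multiplication algorithm for a model exponentially more succinct than any HMM (Section 5); and (4) we extend the rank bound, with a quasi-polynomial loss, to constraints without variables of their own (Appendix B).

## 2 PROBABILISTIC CIRCUITS

**Notation.** Variables have finite domains, and $p$ is a distribution over $X=(X_1,\dots,X_n)$ with $n\ge2$. Logarithms are binary, and $O_c$ hides constants depending only on $c$. A *product function* is a product of nonnegative univariate functions. A *rectangle with side $S$* is a function of the variables in $S$ times a function of the other variables.

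A *PC* is a rooted DAG of sums with nonnegative weights, binary products, and nonnegative univariate leaves. Node $t$ computes a function $p_t$ of its *scope*, the set of variables below it. All our PCs are smooth (children of a sum have equal scopes) and decomposable (children of a product have disjoint scopes). The size $|\mathcal C|$ counts edges. We do not require normalization or alternation of sums and products, since both can be restored at polynomial cost. A PC is *structured* if all its products split their scopes according to one binary tree, its *vtree*.

A *parse tree* starts at the root and keeps one child of each sum and both children of each product. The function $p_{\mathcal C}$ is the sum of the values of the parse trees. Multiplying a PC by a product function, or summing out variables, only requires changing its leaves.

A *linear representation* of dimension $h$, or weighted automaton, is an expression

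$$f(x)=\alpha^{\top}M_1(x_1)\cdots M_n(x_n)\,\beta$$

with $h\times h$ matrices. We write $\operatorname{rank}(f)$ for the least dimension with real entries. It equals the largest rank of a *cut matrix* $f(x_{\le i};x_{>i})$ (Nisan, 1991). We write $\operatorname{hmm}(f)$ for the least dimension with nonnegative entries. Up to polynomial changes in size, nonnegative representations are HMMs with position-dependent parameters (Glasser et al., 2019).

**Definition 2.1 (Multiplier).** A *constraint* is a contiguous PC $\mathcal B$ whose variable order contains $X_1,\dots,X_n$ as a subsequence. Its other variables are *auxiliary*. For positive integers $\mu,c$, we call $p$ a *$(\mu,c)$-multiplier* if, for every constraint $\mathcal B$, the function $p\cdot p_{\mathcal B}$ has a PC of size at most $\mu|\mathcal B|^c$.

Auxiliary variables let a constraint annotate the sequence, as a grammar does with tags or brackets. The known construction for HMMs handles them without change.

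**Proposition 2.2 (after Bar-Hillel et al., 1961; Zhang et al., 2025).** *Suppose every scope of a PC $\mathcal C$ meets its variables $Z_1,\dots,Z_m$ in a possibly empty interval. If $f(Z)$ has $\operatorname{hmm}(f)\le h$, then $f\cdot p_{\mathcal C}$ has a PC of size $O(h^3|\mathcal C|)$ with the same scopes.*

*Proof.* Replace a node $t$ whose interval is $Z_a,\dots,Z_b$ by the $h^2$ entries of $p_t\,M_a(Z_a)\cdots M_b(Z_b)$. Sums become matrix sums, and products become matrix or scalar products. Apply $\alpha$ and $\beta$ at the root. ∎

We also need a form of the standard rectangle decomposition (cf. Bova et al., 2016).

**Lemma 2.3.** *Give each node of a PC $\mathcal C$ a score $\eta$, greater than $\theta$ at the root and at most $\theta$ at the leaves. Then $p_{\mathcal C}$ is a sum of at most $|\mathcal C|$ terms, indexed by edges $(w,t)$ with $\eta(w)>\theta\ge\eta(t)$:*

- *if $w$ is a sum, the term is $E_w\,p_t$ times the edge weight;*
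- *if $w$ is a product with other child $t'$, the term is $E_w\,p_t\,p_{t'}$, and $\eta(t')\le\eta(t)$.*

*Here $E_w\ge0$ depends only on variables outside the scope of $w$, and $E_w\,p_w\le p_{\mathcal C}$.*

*Proof.* Walk down each parse tree, taking the child of larger score at products and breaking ties in a fixed way. Stop at the first score that is at most $\theta$, and group the parse trees by the last edge. Whether the walk reaches $w$ does not depend on the choices below $w$. So we can take $E_w$ to be the total value of the parse trees, with $w$ left unexpanded, whose walk reaches $w$. ∎

## 3 PC MULTIPLIERS

In this section, we turn any distribution of high rank into a constraint with which it cannot be multiplied. There are three steps: (1) find two trees that cannot be cut in the same proportion using few edges; (2) compress the distribution to a matrix of nearly full rank, with one index for each tree vertex; (3) build a constraint that forces a small product circuit to cut few edges.

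### 3.1 Two Incommensurable Trees

Let $T_b(d)$ be the tree on $d$ vertices defined recursively as a root with $b$ possibly empty subtrees whose sizes differ by at most one. If a subtree has size $s$, its child subtrees have sizes within $1$ of $s/b$. Hence a subtree at depth $i$ has size within $2$ of $d/b^i$.

Let $\mathcal F_d$ be the forest with left tree $T_2(d)$ and right tree $T_3(d)$. We number its vertices $1,\dots,2d$ in preorder, so that subtrees are intervals. For a vertex set $S$, let $S_L$ and $S_R$ be its parts in the two trees. We call $S$ *$k$-cheap* if $d/2\le|S|\le3d/2$ and fewer than $k$ edges leave $S$.

**Lemma 3.1.** *For every $k$ and every sufficiently large $d\ge16k$, each $k$-cheap set satisfies $\big||S_L|-|S_R|\big|\ge4k$.*

*Proof.* Let $A_b$ be the set of sums of $k$ elements of $\{0\}\cup\{\pm b^{-i}:i\ge0\}$. It is compact and consists of rationals whose denominators are powers of $b$. In particular, $A_2\cap A_3\subseteq\mathbb Z$.

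The indicator of $S_L$ is a signed sum of at most $k$ indicators of subtrees: one for each cut edge, and possibly one for the root. Thus $|S_L|/d$ is within $2k/d$ of some $a\in A_2$. Likewise, $|S_R|/d$ is within $2k/d$ of some $a'\in A_3$. It follows that $a+a'\in[1/4,7/4]$.

The pairs in $A_2\times A_3$ with such a sum form a compact set. None has $a=a'$, since the sum would then be an even integer. So $|a-a'|\ge\delta_k$ for some $\delta_k>0$, and $\big||S_L|-|S_R|\big|\ge\delta_kd-4k$. ∎

### 3.2 Compressing the Distribution

A rectangle with unequally many row and column variables has deficient rank, as in the method of Raz (2009). This is useful only against a matrix of nearly full rank, whereas the rank of $p$ may be tiny compared with its number of rows. We therefore compress $p$ first.

Given consecutive blocks $I_1,\dots,I_j$ that partition the variables, and product functions $\varphi_{v,u}$ on each $I_v$, the *compression* of $f$ is

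$$g(u_1,\dots,u_j)=\sum_x f(x)\prod_v\varphi_{v,u_v}(x_{I_v}).$$

In this subsection, functions are real-valued and have at most $n$ variables with at most $\sigma$ values each. We put $K=\sigma(n+1)^d$. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Let $1\le j\le d$, let $Q$ be a positive integer, and let $U$ be a space of functions with $\dim U\ge(KQ)^j$. There are $j$ blocks, with $Q$ product functions on each, for which compression maps $U$ onto $\mathbb R^{[Q]^j}$.*

**Proposition 3.3.** *Let $k,d$ be as in Lemma 3.1, and let $q=K^d$. If $\operatorname{rank}(f)\ge K^{d(d+2)}$, then $f$ has a compression $g$, with $2d$ nonempty blocks and at most $Kq$ functions on each, that is not a sum of fewer than $q^{3k}$ rectangles with $k$-cheap sides.*

*Proof.* Take a cut matrix of rank at least $K^{d(d+2)}=(K^2q)^d$. Apply Lemma 3.2 to its column space with $Q=Kq$. This compresses the left variables and leaves $(Kq)^d$ independent rows. Apply the lemma to their span with $Q=q$. The resulting $g$ has rank $q^d$ between its first $d$ and last $d$ indices. Surjectivity forces all blocks to be nonempty.

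Across this cut, a rectangle with side $S$ is a Kronecker product of two matrices. If $S$ is $k$-cheap, its rank is at most

$$(Kq)^{\min(|S_L|,|S_R|)}\,(Kq)^{d-\max(|S_L|,|S_R|)}\le(Kq)^{d-4k}\le q^{d-3k}.$$

The claim follows from subadditivity of rank. ∎

### 3.3 Constructing the Constraint

Our constraint performs the compression and also copies a label along each edge of $\mathcal F_d$. A nonnegative rectangle has to fix the label of every edge that it cuts.

**Theorem 3.4.** *Every $(\mu,c)$-multiplier $p$ satisfies $\operatorname{rank}(p)\le(\mu n)^{O_c(1)}$. It suffices to assume the multiplier property for structured constraints with $O_c(1)$ auxiliary variables.*

*Proof.* We first bound the domains. Multiplying by the constant $1$ shows that $p$ has a PC of size at most $\sigma:=\mu(2n)^c$. Grouping its parse trees by their leaf on $X_i$ shows that the slices $p|_{X_i=a}$ span a space of dimension at most $\sigma$. For each $i$ in turn, keep at most $\sigma$ values whose slices span all the slices. This preserves the rank of every cut matrix. Compressions of the restricted function are also compressions of $p$, by extending the product functions with zeros.

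Set $k=6c+1$, choose a large $d$ as in Lemma 3.1, and let $K=\sigma(n+1)^d$ and $q=K^d$. We show that $\operatorname{rank}(p)<K^{d(d+2)}$. Suppose not, and take $I_v$, $\varphi_{v,u}$ and $g$ from Proposition 3.3.

Just before each block $I_v$, insert one auxiliary variable $Y_v$. Its value consists of an index $u_v$ and a label $y_{v,e}\in[q]$ for each edge $e$ of $\mathcal F_d$ at $v$. It therefore has at most $Kq^5$ values. Define

$$p_{\mathcal B}=\mathrm{EQ}(y)\prod_v\varphi_{v,u_v}(x_{I_v}),\qquad \mathrm{EQ}(y)=\prod_{e=vw}\mathbf 1[y_{v,e}=y_{w,e}].$$

To compute this function, use one sum node for each vertex $v$ and each label of its parent edge, and a single sum node at each root. The sum ranges over the values of $Y_v$ consistent with that label. Each summand multiplies the indicator of the value, the function $\varphi_{v,u_v}$, and the matching nodes of the children of $v$, in order. Finally, multiply the two roots.

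This PC is structured, and it is contiguous because subtrees are intervals. Its size is $O(dKq^5+nKq)$, which is at most $q^6$ for large $d$. Hence $p\cdot p_{\mathcal B}$ has a PC of size $s\le\mu q^{6c}<q^k$.

Apply Lemma 2.3 with $\theta=4d/3$, scoring each node by its number of auxiliary variables. By smoothness, each $w$ is a product, so $2d/3<\eta(t)\le4d/3$. Summing out $X$ writes $g(u)\,\mathrm{EQ}(y)$ as a sum of at most $s$ nonnegative rectangles over $Y_1,\dots,Y_{2d}$, with side sizes in this range.

Consider a nonzero rectangle that cuts an edge $e$. Any point in the support of its first factor can be combined with any point in the support of its second, and the result satisfies EQ. So the label of $e$ is constant on the support of the rectangle.

Now choose one uniform label for each edge, independently, and substitute it at both ends. A rectangle cutting at least $k$ edges stays nonzero with probability at most $q^{-k}$. Since $s<q^k$, some choice makes all these rectangles vanish. Then $g$ is a sum of fewer than $q^k$ rectangles with $k$-cheap sides, contradicting Proposition 3.3. ∎

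### 3.4 Corollaries and Extensions

Theorem 3.4 applies to individual distributions, whatever their support. For example, mix the uniform distribution on $n$ bits with the uniform distribution on palindromes, giving the latter any positive weight. The mixture has a contiguous structured PC of linear size, but its rank is exponential. So it is not a multiplier with polynomial overhead.

With real weights, the rank condition is also sufficient.

**Corollary 3.5.** *Allow real weights and leaves, and require constraints and products to be structured. Then $p$ is an $(O(\operatorname{rank}(p)^3),1)$-multiplier, and every $(\mu,c)$-multiplier has rank at most $(\mu n)^{O_c(1)}$.*

*Proof.* The construction of Proposition 2.2 works with real matrices and preserves the vtree. For the converse, the proof of Theorem 3.4 used nonnegativity only to eliminate rectangles that cut many edges. In a structured circuit, break ties in Lemma 2.3 according to the vtree, so that all rectangles have the same side $S$. If $S$ cuts $j$ edges, then $g\cdot\mathrm{EQ}$ has rank at least $q^j$ across $S$. Thus $q^j\le s<q^k$, so $S$ is $k$-cheap. Fixing the labels gives the same contradiction. ∎

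Auxiliary variables can be removed at a quasi-polynomial cost. The proof is in Appendix B.

**Theorem 3.6.** *Let $X$ be binary. Suppose that $p\cdot p_{\mathcal B}$ has a PC of size at most $\mu|\mathcal B|^c$ for every contiguous structured PC $\mathcal B$ over $X$ alone. Then $\operatorname{rank}(p)\le(\mu n)^{O_c(\log^3n)}$.*

## 4 CONTIGUOUS PRODUCTS

The algorithm of Zhang et al. (2025) returns a product that is again contiguous. We now show that this property characterizes HMMs. The idea is to place $X$ inside one half of a palindrome, so that a contiguous circuit has to read $X$ essentially from left to right.

**Theorem 4.1.** *If $\operatorname{hmm}(p)=h$, then $p$ is an $(O(h^3),1)$-multiplier with contiguous products. Conversely, if $p$ is a $(\mu,c)$-multiplier with contiguous products, then $\operatorname{hmm}(p)\le(\mu n)^{O_c(1)}$.*

*Proof.* The first statement is Proposition 2.2. For the second, take auxiliary variables with $q$ values each, in the order

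$$Y'_n,\dots,Y'_1,\;Y_1,X_1,\dots,Y_n,X_n.$$

The function $\prod_i\mathbf 1[Y_i=Y_i']$ has a contiguous PC of size at most $Cnq$, built outward from the center, for an absolute integer constant $C$. With $q=\mu(Cn)^c+1$, its product with $p$ has a contiguous PC of size $s<q^{c+1}$. We may assume that every node lies on a parse tree whose value is not identically zero.

As in Theorem 3.4, a node whose scope contains exactly one of $Y_i,Y_i'$ fixes the value of that variable on its support. Substitute $Y_i=Y_i'=y_i$ at random. A node that separates more than $c$ pairs stays nonzero with probability at most $q^{-c-1}$. Fix a substitution under which all such nodes vanish, and delete the zero nodes. What remains computes $p$.

If the original interval of a remaining node contains both $Y_1'$ and $Y_1$, then it meets $X$ in a prefix. Otherwise it has at most $c$ auxiliary variables, and hence at most $c+1$ variables of $X$. In that case the node computes a sum of at most $s^{c+1}$ product functions, one for each choice of leaves.

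Take a node $t$ whose scope is now a nonempty prefix $X_{1:i}$. Expand it through sums and multiplications by constants, until reaching leaves or products of two children with nonempty scopes. In such a product, the later child is not a prefix. So $p_t$ is a sum of at most $s^{c+2}$ terms $p_{t'}\varphi$. Here $t'$ has a shorter prefix as scope, or $p_{t'}=1$, and $\varphi$ is a product function on the rest of $X_{1:i}$.

Create an initial state for the constant $1$, and a state at position $i$ for each such $t$. For every term, add a separate path from $t'$ to $t$ carrying the factors of $\varphi$. This is a nonnegative linear representation of dimension $s^{O(c)}$. ∎

## 5 MULTIPLICATION BEYOND HMMS

Theorems 3.4 and 4.1 suggest that every multiplier might be an HMM. We show that this fails by an exponential margin. Our distribution holds many copies of each relevant bit, and the algorithm reads whichever copies suit the current parse tree of the constraint.

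Let $m$ be a power of two, $N=16m^4$ and $n=2N$, with binary variables. For $t\in[N]$, give the *left position* $N+1-t$ and the *right position* $N+t$ the *index* $i\in[m]$ with $i\equiv t\pmod m$. The *reference bits* are $a_i=x_{N+1-i}$ and $b_i=x_{N+i}$. Let $\Delta(x)$ count the positions that disagree with the reference bit of the same half and index. We take $p\propto f$, where

$$f(x)=\Big(1-\sum_{i=1}^m a_ib_i\Big)^2+2m\,\Delta(x).$$

### 5.1 Selecting Copies

Fix a constraint $\mathcal B$. Following Valiant et al. (1983), write $[u]=p_u$. Let $[u:v]$ be the total value of the parse trees rooted at $u$ in which $v$ occurs and is left unexpanded, with value $1$. We call these functions *pieces*.

The scope of $[u:v]$ is that of $u$ minus that of $v$, so a piece occupies at most two intervals. Each piece has a PC of size $O(|\mathcal B|)$: we have $[v:v]=1$, sums expand linearly, and a product $t$ gives $[t:v]=[t_1:v][t_2]$, where $t_1$ is the child leading to $v$.

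The *left weight* of a node or piece is its number of left positions, and the *right weight* is defined likewise. The next lemma holds for either weight, denoted wt.

**Lemma 5.1.** *A piece of weight $w\ge2$ is a sum of at most $|\mathcal B|^2$ terms. Each term is a product of at most five pieces that partition its scope, two of which have weight at least $w/8$.*

*Proof.* In a parse tree of $[u]$, the nodes of weight above $w/2$ form a path that ends at a product $t$, with children $t_1,t_2$. Grouping by $t$ gives

$$[u]=\sum_t[u:t][t_1][t_2],$$

where all three factors have weight at most $w/2$.

For $[u:v]$, the path from $u$ to $v$ has a unique step from a product $t$ to a child $t_1$ such that $\mathrm{wt}(t)-\mathrm{wt}(v)>w/2\ge\mathrm{wt}(t_1)-\mathrm{wt}(v)$. Hence

$$[u:v]=\sum_t[u:t][t_1:v][t_2].$$

Only $[t_2]$ can have weight above $w/2$, and in that case we expand it by the first identity.

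Each term now has at most five factors, with weights at most $w/2$ that add up to $w$. The second largest weight is therefore at least $w/8$. ∎

We record the selected copies in new variables $Z_i=(l_i,r_i,a_i',b_i')$ for $i\in[m]$. Here $l_i$ and $r_i$ are a left and a right position of index $i$, and $a_i',b_i'$ are bits.

**Lemma 5.2.** *In polynomial time, one can construct a PC $\widehat{\mathcal B}$ such that:*

1. *summing out $Z$ gives $p_{\mathcal B}$;*
2. *on its support, $a_i'=x_{l_i}$ and $b_i'=x_{r_i}$ for all $i$;*
3. *every scope meets $Z_1,\dots,Z_m$ in an interval.*

*Proof.* Let $I\subseteq[m]$ be a dyadic interval. Let $P,Q$ be pieces with disjoint scopes, such that the left weight of $P$ and the right weight of $Q$ are at least $2m|I|^3$. We build a node $G_{I,P,Q}$ over their variables and $Z_I$ whose sum over $Z_I$ is $PQ$.

If $I=\{i\}$, the left positions of $P$ form at most two runs, one of which has length at least $m$. So $P$ contains a left position of index $i$. Let $l$ be the first one, and choose a right position $r$ in $Q$ in the same way. Set

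$$G_{I,P,Q}=\sum_{a',b'\in\{0,1\}}\big(P\,\mathbf 1[x_l=a']\big)\big(Q\,\mathbf 1[x_r=b']\big)\,\mathbf 1[Z_i=(l,r,a',b')].$$

Otherwise, let $I',I''$ be the halves of $I$. Use Lemma 5.1 to expand $P$ by left weight and $Q$ by right weight. In each pair of terms, take the two heavy pieces $P',P''$ and the two heavy pieces $Q',Q''$. Replace $P'Q'$ by $G_{I',P',Q'}$ and $P''Q''$ by $G_{I'',P'',Q''}$, and keep the other factors. The weight requirement holds, since halving $I$ divides it by $8$. The sum of these products is $G_{I,P,Q}$.

Finally, expand the root of $\mathcal B$ by left weight. Each term has a piece $Q$ of right weight at least $N/5$, and a different piece $P$ of left weight at least $N/8=2m^4$. Replace $PQ$ by $G_{[m],P,Q}$.

Smoothness, decomposability and the three properties follow by induction on $|I|$. There are $O(m|\mathcal B|^4)$ nodes $G$, each with $O(|\mathcal B|^4)$ terms, and $m\le|\mathcal B|$. ∎

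### 5.2 Correcting for Disagreements

The selected copies may differ from the reference bits. The term $2m\Delta$ lets us correct for this without subtraction.

**Theorem 5.3.** *The distribution $p\propto f$ can be multiplied with any constraint in polynomial time. However, every distribution $p'$ with the same support as $p$ has $\operatorname{hmm}(p')\ge(3/2)^m=2^{\Omega(n^{1/4})}$.*

*Proof.* Put $c_i=a_ib_i$, $e_i=a_i'b_i'$ and $\delta_i=\mathbf 1[a_i\ne a_i']+\mathbf 1[b_i\ne b_i']$. For a position $t$ of index $i$, let $\nu_t$ indicate that $x_t$ disagrees with its reference bit and $t\notin\{l_i,r_i\}$. On the support of $\widehat{\mathcal B}$ we have $\Delta=\sum_i\delta_i+\sum_t\nu_t$, and therefore

$$f=\Big(1-\sum_ie_i\Big)^2+\sum_{i,j}\Big(2\delta_i+(c_i-e_i)\big(c_j+e_j-\tfrac2m\big)\Big)+2m\sum_t\nu_t .$$

The first term has a nonnegative linear representation over $Z$ of dimension $m+1$, which counts the ones among the $e_i$. We multiply it with $\widehat{\mathcal B}$ by Proposition 2.2.

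Each summand of the double sum is nonnegative, because $|c_i-e_i|\le\delta_i$ and $|c_j+e_j-2/m|\le2$. These summands and the $\nu_t$ each depend on at most six variables, with domains of polynomial size. Each is thus a sum of polynomially many product functions, and can also be multiplied with $\widehat{\mathcal B}$. Adding the results and summing out $Z$ gives a PC for $f\cdot p_{\mathcal B}$.

For the lower bound, a nonnegative representation of dimension $h$ writes the middle cut matrix of $p'$ as a sum of $h$ nonnegative rectangles. Restrict to strings with $\Delta=0$, and view $a,b$ as subsets of $[m]$. The matrix is positive on all $3^m$ disjoint pairs and zero when $|a\cap b|=1$. Kaibel and Weltge (2015) show that a product of two set families with no pair satisfying $|a\cap b|=1$ contains at most $2^m$ disjoint pairs. Hence $h\ge(3/2)^m$. ∎

By Theorem 4.1, any polynomial-time multiplication algorithm for this distribution must sometimes return a circuit that is not contiguous.

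## 6 RELATED WORK

Multiplying a grammar by an automaton goes back to Bar-Hillel et al. (1961) and, with weights, to Schützenberger (1962). Marzouk and de la Higuera (2022) and Scribner et al. (2026) give inference algorithms for HMMs under grammar constraints. The closest work is Zhang et al. (2025), whose multiplication theorem is the forward direction of Theorem 4.1. Vergari et al. (2021) study *omni-compatibility*, a syntactic condition sufficient for multiplication with all decomposable circuits. We know of no earlier converse for contiguous circuits.

Berkholz and Vinall-Smeeth (2025) prove treewidth lower bounds for decomposable representations of joins. They choose all the factors, whereas one of ours is arbitrary. Appendix B borrows their use of random relations without large bicliques. De Colnet and Szeider (2026) use cut ranks to obtain canonical forms and to change vtrees in output-polynomial time. Our converse has no target vtree, and the products need not be structured.

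Several of our tools have earlier sources. The rank deficiency of unbalanced rectangles is due to Raz (2009), and Hrubeš and Yehudayoff (2016) relate small cuts in binary trees to binary expansions. The pivot argument for Lemma 3.2 is in the spirit of order shattering (Anstee et al., 2002). Lemma B.1 is a linear Sauer–Shelah lemma, and a version of the cone-closed bases of Agrawal et al. (2017). The constraint in Section 4 is inspired by the structure of palindromic context-free languages (Horváth et al., 1987). Section 5 uses the decompositions of Valiant et al. (1983) and the unique-disjointness function of de Wolf (2003). Absorbing signed terms into a large positive one is related to the technique of Hrubeš (2020).

## 7 DISCUSSION

We have shown that multiplying with every contiguous PC forces a distribution to be a small weighted automaton, and that keeping the products contiguous forces it to be a small HMM. A surrogate that yields exact product circuits for all such constraints therefore cannot gain more than a polynomial over weighted automata, whatever its architecture. It can still gain exponentially over HMMs.

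Several questions remain. Our exponent in Theorem 3.4 comes from a compactness argument, and we give no useful estimate of its dependence on $c$. We do not know whether Theorem 3.6 can be made polynomial, or whether Theorem 4.1 holds without auxiliary variables. We also do not determine exactly which distributions of low rank are multipliers with nonnegative weights. Finally, all our results concern exact multiplication, and the approximate version may have a different answer.

# Supplementary Materials

## A ADDITIONAL PROOFS

*Proof of Lemma 3.2.* We use induction on $j$. For $j=1$, choose $Q$ points whose evaluation maps are independent on $U$. Their indicators are product functions.

Let $j>1$, and order strings lexicographically. A *pivot* is the first string at which some nonzero member of $U$ is nonzero. By Gaussian elimination, there are exactly $\dim U$ pivots. For a prefix $a$, define

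$$U_a=\{f(a,\cdot): f\in U,\ f(a',\cdot)=0\text{ for all }a'<a\text{ of the same length}\}.$$

If $ab$ is a pivot of $U$, then $b$ is a pivot of $U_a$.

Put $N=(KQ)^{j-1}\ge2$, and call a prefix *heavy* if at least $N$ pivots extend it. The empty prefix is heavy, and no complete string is. Charge each pivot to its longest heavy prefix. A heavy prefix receives fewer than $\sigma N$ charges, so there are more than $Q(n+1)^d$ heavy prefixes.

For each heavy $a$ we have $\dim U_a\ge N$, so induction gives $j-1$ blocks on the remaining variables. There are at most $(n+1)^d$ choices for the length of $a$ together with the block boundaries. Hence some heavy prefixes $a_1<\dots<a_Q$ share both.

For each $a_i$, some maximal minor of the compression map on $U_{a_i}$ is a nonzero polynomial in the values of the univariate factors. The product of these polynomials is nonzero at some positive point. Thus a single choice of product functions makes all $Q$ maps surjective.

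Let the first block consist of the variables of these prefixes, with the indicators of $a_1,\dots,a_Q$ as its functions. To reach a given target array, handle the slices $u_1=1,\dots,Q$ in order. At step $i$, add a member of $U$ that corrects slice $i$ and vanishes on all prefixes before $a_i$. This leaves the earlier slices unchanged. ∎

## B MULTIPLICATION WITHOUT AUXILIARY VARIABLES

In this section we prove Theorem 3.6. We first discard variables until the rank is exponential in the number that remain. Groups of the remaining variables then take over the role of the $Y_v$.

A *minor* of a function is obtained by summing out some of its variables against a positive product function of those variables.

**Lemma B.1.** *Let $U$ be a space of functions on $\{0,1\}^m$ with $\dim U>\sum_{i\le\theta}\binom mi$. There are a set $A$ of more than $\theta$ variables and a positive product function of the others, such that taking the corresponding minor maps $U$ onto all functions on $\{0,1\}^A$.*

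*Proof.* Let $F(z)$ be the vector of polynomials $\sum_xf(x)z^x$, where $f$ ranges over a basis of $U$. The derivatives $\partial^JF$ span $\mathbb R(z)^{\dim U}$, as their values at $0$ show.

List the multi-indices $J$ in graded lexicographic order, and keep those for which $\partial^JF$ is outside the $\mathbb R(z)$-span of its predecessors. Differentiating a dependence shows that if $J$ is discarded, then so is every coordinatewise larger multi-index. Since $F$ is multilinear, the kept indices form a downward-closed family of $\dim U$ sets. This family contains all subsets of some $A$ with $|A|>\theta$.

The vectors $\partial^JF(a)$, for $J\subseteq A$, are independent at some positive point $a$. They are linear combinations of the $2^{|A|}$ coefficient vectors of $F(z_A,a_{A^c})$, so those vectors are independent too. This is the required surjectivity, for the product function $\prod_{i\notin A}a_i^{x_i}$. ∎

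**Lemma B.2.** *There is an absolute constant $z_0$ with the following property. A function of $n$ bits with rank $r\ge2$ at some cut has a minor with $m$ variables and rank $2^\lambda$ at that cut, where $\lambda\ge m/z_0$ and $\lambda\ge\log r/\log^3n$.*

*Proof.* For a minor with $\lambda\ge1$, put $z=m/\lambda\in[2,n]$. Choose such a minor maximizing $\lambda/\log^3z$. Comparison with the original function gives the second inequality.

Suppose that $z\ge32$. For any $Z\ge32$ and $m/Z\le\lambda'\le m$, the value $\theta=\lambda'/(2\log Z)$ satisfies

$$\sum_{i\le\theta}\binom mi\le(em/\theta)^\theta\le(2eZ\log Z)^\theta<2^{\lambda'}.$$

Apply Lemma B.1 to the column space with $Z=z$. This leaves $\lambda_1>\lambda/(2\log z)$ left variables and rank $2^{\lambda_1}$. Since $m/\lambda_1\le z^2$, we can then apply it to the row space with $Z=z^2$. This leaves $\lambda_2>\lambda_1/(4\log z)$ right variables and rank $2^{\lambda_2}$.

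The new minor has ratio at most $1+4\log z$, so its objective is at least

$$\frac{\lambda}{8\log^2z\,\log^3(1+4\log z)}.$$

This exceeds $\lambda/\log^3z$ once $z$ is larger than an absolute constant, contradicting maximality. ∎

*Proof of Theorem 3.6.* We may assume $\operatorname{rank}(p)\ge2$. Let $f$ be the minor given by Lemma B.2 at a cut of maximum rank. Set

$$\varepsilon=\frac1{8z_0},\qquad k_0=\lceil(3c+2)/\varepsilon\rceil,\qquad k=5k_0.$$

Choose $d$ as in Lemma 3.1, and put

$$D=\lceil d(d+2)/\varepsilon\rceil,\qquad \ell=\lceil m/D\rceil,\qquad \sigma=2^\ell,\qquad \tau=4\ell.$$

We derive a contradiction if $\sigma$ exceeds both $\mu n$ and a sufficiently large constant depending on $c$. The theorem follows, since then $\lambda\le m\le D\ell=O_c(\log(\mu n))$.

Divide the variables of $f$ on each side of the cut into at most $D$ consecutive *cells* of at most $\ell$ bits. As $m\ge D\ell/2$, the cut matrix of $f$ has rank at least $\sigma^{4\varepsilon D}$.

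**Step 1: the constraints.** For each pair of cells, choose a two-coloring $\chi$ of their joint assignments such that no bipartition of their bits has a monochromatic $\tau\times\tau$ product set. A random coloring fails with probability at most $2^{2\ell}\,2^{2\ell\tau}\,2^{1-\tau^2}<1$.

Consider all forests on subsets of the cells that have the cells in preorder, all degrees between $1$ and $5$, and $2d$ marked vertices. There are $O_c(1)$ of them. For each forest $\mathcal F$ and each assignment $b$ of colors to its edges, define

$$B_{\mathcal F,b}(x)=\prod_{e\in\mathcal F}\mathbf 1[\chi_e(x)=b_e].$$

Then $\sum_bB_{\mathcal F,b}=1$.

Each $B_{\mathcal F,b}$ has a contiguous structured PC over $X$ of size $O(D\sigma^2+\sigma n)\le\sigma^3$. For every cell of $\mathcal F$ and every value, multiply the indicator of that value by one sum per child, ranging over the child's permitted values. Attach unused variables to neighboring cells through constant leaves. Hence $p\cdot B_{\mathcal F,b}$ has a PC of size at most $\sigma^{3c+1}$.

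**Step 2: the rectangles.** Say that a function *varies on* a cell if the points of its support have at least $\tau$ distinct restrictions to that cell. Every vertex of $\mathcal F$ lies on an edge, so the colorings give the following property.

(∗) If a nonzero rectangle vanishes outside the support of $B_{\mathcal F,b}$, then its two factors cannot vary on the same cell of $\mathcal F$, or on adjacent cells of $\mathcal F$.

Apply Lemma 2.3 to the product circuit with $\theta=4d/3$, scoring a node by the number of marked cells on which it varies. Leaves have score $0$. If the root has score at most $\theta$, regard the entire function as a single term. Discard the zero terms.

A term *pins* a cell if its support has fewer than $\tau^3$ restrictions to that cell. It is *bad* if it pins at least $k_0$ cells of $\mathcal F$. The single term coming from a root of low score is bad, since $2d/3\ge k_0$.

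Consider a term that is not bad, indexed by $(w,t)$. Write it as $p_t\cdot E$, and let $S$ be the set of cells of $\mathcal F$ on which $p_t$ varies. By (∗), neither factor varies on the outer end of an edge leaving $S$, so that cell is pinned. Thus fewer than $5k_0=k$ edges leave $S$.

Next, $p_w$ varies on more than $4d/3$ marked cells. By (∗) applied to $E_wp_w$, the function $E_w$ varies on none of them. Each of these cells is therefore pinned unless $p_t$, or $p_{t'}$ in the product case, varies on it. Hence $2\eta(t)\ge4d/3-k_0\ge d$, and $S$ contains between $d/2$ and $4d/3$ marked cells.

Finally, $E$ has fewer than $\tau$ restrictions to each cell in $S$, and $p_t$ has fewer than $\tau$ restrictions to each other cell of $\mathcal F$. Enumerate these restrictions, moving the indicators of the fixed bits to the opposite factor. This writes the term as a sum of at most $\tau^{2D}$ rectangles that split no cell of $\mathcal F$, and whose sides contain exactly the cells $S$ of $\mathcal F$.

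**Step 3: removing the bad terms.** We restrict $f$ one cell at a time. Let $\rho=\sigma^{-\varepsilon}$. For a left cell, choose a basis among the rows of the current cut matrix; for a right cell, use the columns. The *share* of a value is the fraction of the basis that has this value in the cell.

If some value has share at least $\rho$, fix the cell to that value. Otherwise, greedily partition its values into classes of total share in $[\rho,3\rho)$, keep a uniformly random class, and call the cell *live*. In both cases, at least a $\rho$ fraction of the rank remains.

Conditioned on the earlier steps, the probability that a cell is live and keeps a given value is at most $3\rho$. So for a given bad term, the probability that all cells of its forest are live and the term stays nonzero is at most

$$(3\rho\tau^3)^{k_0}\le(3\tau^3)^{k_0}\sigma^{-3c-2}.$$

There are $O_c(\sigma^{3c+1})$ terms over all $\mathcal F$ and $b$, and $\tau=4\log\sigma$. For large $\sigma$, some outcome avoids all these events. Let $f'$ be the resulting restriction of $f$, with each live cell regarded as a single variable.

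**Step 4: the contradiction.** The function $f'$ has at most $2D$ variables, each with at most $\sigma$ values. Put $K=\sigma(2D+1)^d\le\sigma^2$ and $q=K^d$. Then

$$\operatorname{rank}(f')\ge\sigma^{2\varepsilon D}\ge K^{d(d+2)},$$

so Proposition 3.3 supplies $2d$ blocks and a compression $g$ of $f'$.

Join the cells of each block in a path, mark the first one, and connect the marked cells as in $\mathcal F_d$. This is one of the forests of Step 1, and its vertices are exactly the live cells. Add up its decompositions over all $b$, take the minor, and apply the restriction. The bad terms vanish, and rectangles remain rectangles.

Thus $f'$ is a sum of at most $(2\tau)^{2D}\sigma^{3c+1}\le\sigma^{3c+2}$ rectangles. The side of each splits fewer than $k$ blocks, and its marked cells form a $k$-cheap set of $\mathcal F_d$.

Compress each rectangle, enumerating the index $u_v$ of every split block. Once $u_v$ is fixed, $\varphi_{v,u_v}$ factors across the split, and we place the indicator of $u_v$ on the side of the block's marked cell. This expresses $g$ as a sum of at most

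$$\sigma^{3c+2}(Kq)^k<q^{3k}$$

rectangles with $k$-cheap sides, contradicting Proposition 3.3. ∎
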